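\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,natbib,geometry}
\newcommand{\prob}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\independent}{\perp\!\!\!\perp}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\vskip\baselineskip}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Identifiability for\\ Discrete Additive Noise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive noise models can tell cause from effect because they rarely hold in both directions. For two integer-valued variables, at least one of which has finite support, Peters, Janzing and Sch\"olkopf determined all exceptions. In this work we give a short proof of their theorem. We write the two models as one linear system, solve it, and compare the widths of two supports. This replaces the induction of the original proof. The argument remains valid when one variable has finitely many values and the other has an arbitrary distribution on the real line. We also give a proof in a few lines of generic identifiability for cyclic variables.
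\end{abstract}

\section{Introduction}
Causal discovery from conditional independences \citep{Pearl00,Spirtes} cannot orient the edge between two variables that are observed on their own. One way to break the symmetry is to require that the effect $Y$ arises from the cause $X$ as
\begin{equation}\label{forward}
Y=f(X)+N,\qquad N\independent X.
\end{equation}
This identifies the direction unless the same joint distribution also satisfies
\begin{equation}\label{backward}
X=g(Y)+\tilde N,\qquad \tilde N\independent Y.
\end{equation}
\citet{Shimizu} establish identifiability for linear non-Gaussian models, and \citet{Hoyer} do so for generic nonlinear models with smooth densities.

For discrete variables, the basic result is Theorem~1 of \citet{PJS09}; see also \citet{PJS10,PJS11}. It describes all integer-valued pairs that satisfy both \eqref{forward} and \eqref{backward}, provided $X$ or $Y$ has finite support. The same authors show generic identifiability for modular addition. \citet{Suzuki} characterize the modular exceptions when $f$ is injective and both variables have the same prime power modulus. \citet{Maeda} consider one discrete and one continuous variable, with a threshold model for a discrete effect. \citet{Ni} reviews further approaches.

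The only earlier proof of the integer theorem that we know is that of its authors. (Our comparisons and theorem numbers refer to the 2009 version.) It starts at the largest value of $Y$ and shows by downward induction that the supports of $X$ given $Y=y$ are equal or disjoint and that $f$ is constant on each. The induction step has two cases. One of them infers that two nested supports are equal because they have the same size. This requires a further argument if $X$ has infinite support, since an infinite set of integers can properly contain a shift of itself.

Here, we prove the full theorem without an induction. The main idea is to cut the distribution of $Y$ into pieces along the level sets of $g$. Solving a linear system shows that each piece is a linear combination of shifts of the distribution of $N$, and hence at least as wide as that distribution. But the distribution of $Y$ given $X=x$ is made of such pieces and is exactly as wide as that of $N$. It therefore consists of a single piece, and the theorem can be read off.

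The ingredients are standard, and we include their proofs. The linear independence of the shifts of a distribution, shown by characteristic functions, comes from the theory of finite mixtures \citep{YS}. The width bound is the familiar fact that degrees add when polynomials are multiplied. Like the ``corners'' of \citet{PJS09}, it relies on the extreme values of the noise.

Section~2 fixes the notation, Section~3 states the results and Section~4 concludes. The appendix contains the proofs.

\section{Additive Noise Models}
We call \eqref{forward} an additive noise model (ANM) from $X$ to $Y$. It is {\it reversible} if \eqref{backward} holds for some $g$ and $\tilde N$. We write $p$, $q$, $n$ and $\tilde n$ for the probability mass functions of $X$, $Y$, $N$ and $\tilde N$. The support of a function is the set where it is nonzero, and $\supp X:=\supp p$.

\subsection{Integer Constraint}
In the first setting all variables take values in $\Z$, and $f,g:\Z\to\Z$ are arbitrary. \citet{PJS09} normalize each noise to have a mode at $0$. Since a constant can be moved from the noise to the function, this does not affect reversibility and we omit it. The {\it width} of a finite nonempty set $S$ is $\max S-\min S$.

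\subsection{Cyclic Constraint}
In the second setting $X$ and $\tilde N$ take values in $\Z/m\Z$, while $Y$ and $N$ take values in $\Z/\tilde m\Z$. The sums in \eqref{forward} and \eqref{backward} are formed in these groups.

\section{Identifiability}
\subsection{Integer Constraint}
\subsubsection{At least one support is finite}
Let $X$ be uniform on $\{0,1,2,3\}$ and $N$ uniform on $\{0,1\}$, and let $f=0$ on $\{0,1\}$ and $f=c$ on $\{2,3\}$. For $c=2$ the joint distribution consists of two blocks that share no value of $Y$, and $g=f$ gives a backward model. For $c=1$ the blocks overlap. Then $X$ has two possible values given $Y=0$ and four given $Y=1$, so there is no backward model. The theorem says that every reversible model consists of non-overlapping blocks of the same shape.

\begin{theorem}[Peters, Janzing and Sch\"olkopf]\label{main}
Let $X$ and $Y$ be integer-valued, and let $X$ or $Y$ have finite support. An ANM from $X$ to $Y$ is reversible if and only if there are a partition $\supp X=C_0\cup\dots\cup C_l$ and integers $c_i$ and $d_i\geq0$ such that
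\begin{itemize}
\item[(a)] $C_i=C_0+d_i$, and $f=c_i$ on $C_i$, for all $i$;
\item[(b)] $p(x)=p(x-d_i)\,\prob(X\in C_i)/\prob(X\in C_0)$ for all $i$ and all $x\in C_i$;
\item[(c)] the sets $c_i+\supp N$ are pairwise disjoint.
\end{itemize}
\end{theorem}

In particular, a single overlap between the noise supports at two different values of $f(X)$ identifies the direction. The proof is given in Appendix~A. The width argument shows that $f(X)$ and $g(Y)$ determine each other, and conditioning on their values yields (a)--(c).

\subsubsection{Both supports are infinite}
The finiteness assumption cannot be dropped from Theorem~\ref{main}.

\begin{example}\label{geom}
Let $\prob(X=x,Y=y)=2^{-x-y}/3$ for all integers $x,y\geq0$ with $(x,y)\neq(0,0)$. Then \eqref{forward} holds with $f(0)=1$, $f(x)=0$ for $x\geq1$, and $n(k)=2^{-k-1}$ for $k\geq0$. The model is reversible because the distribution is symmetric in $X$ and $Y$. Yet $\supp N$ meets $1+\supp N$, so (c) fails.
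\end{example}

\citet{PJS09} treat two infinite supports under additional assumptions in a separate result, their Theorem~2, which we do not reprove.

\subsection{Cyclic Constraint}
A cyclic group has no extreme points, so the width argument does not apply. Instead, we can eliminate $g$ by taking a product over the group.

\begin{theorem}\label{cyclic}
Consider a reversible ANM under the cyclic constraint, with non-constant $f$.
\begin{itemize}
\item[(i)] $\#\supp Y$ divides $\#\supp X\cdot\#\supp N$.
\item[(ii)] If $p$ and $n$ are positive everywhere, then $q$ is proportional to
$$
\gamma(y):=\Big(\prod_{x\in\Z/m\Z}n\big(y-f(x)\big)\Big)^{1/m}.
$$
Consequently, $n$ is invariant under a nonzero shift, or $\sum_x a(x)p(x)=0$ for a nonzero vector $a$ that depends only on $f$ and $n$.
\end{itemize}
\end{theorem}

This is Theorem~4 of \citet{PJS09} with an explicit equality constraint in (ii). Their proof of (ii) distinguishes three cases according to the injectivity of $f$ and $g$. It also counts the parameters that are fixed, which ours does not.

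\subsection{One Discrete and One Real-Valued Variable}
\citet{PJS09} name identifiability for one discrete and one continuous variable as future work. When both directions are modelled additively, the proof of Theorem~\ref{main} covers this case. We now take $f$ and $g$ to be Borel functions on the real line and ignore events of probability zero.

\begin{theorem}\label{real}
Let $X$ and $Y$ be real-valued, let $X$ or $Y$ take only finitely many values, and assume an ANM from $X$ to $Y$. Then $f(X)$ takes finitely many values $c_0,\dots,c_l$. The model is reversible if and only if the conditional laws of $X$ given $f(X)=c_i$ are shifts of one another and the laws of $c_0+N,\dots,c_l+N$ are mutually singular.
\end{theorem}

\section{Conclusions and Future Work}
The characterization of reversible models follows from two properties of the shifts of a distribution: they are linearly independent, and combining them cannot produce a narrower support. Neither property is specific to the integers. Our argument uses finiteness to ensure that the linear system has finitely many unknowns and that the noise has finite width. Example~\ref{geom} shows that a characterization for arbitrary supports would have to allow overlapping blocks.

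\subsection*{Appendix}

\subsubsection*{A~~Proof of Theorem \ref{main}}

\begin{prop}\label{key}
Let $X$ and $Y$ be integer-valued and satisfy \eqref{forward} and \eqref{backward}, and let $X$ or $Y$ have finite support. Then any two points $(x,y)$ and $(x',y')$ of positive probability satisfy
$$
f(x)=f(x')\iff g(y)=g(y').
$$
\end{prop}

\begin{proof}
The statement is symmetric in $X$ and $Y$, so assume that $\supp Y$ is finite. Then $\supp N$ is finite too; let $w$ be its width. For $d$ in the finite set $g(\supp Y)$ define the piece $q_d(y):=q(y)\,\mathbf 1_{\{g(y)=d\}}$. The pieces have disjoint nonempty supports. Computing $\prob(X=x,Y=\cdot\,)$ from each model gives
\begin{equation}\label{system}
\sum_d\tilde n(x-d)\,q_d=p(x)\,n\big(\cdot-f(x)\big)\qquad\text{for all }x\in\Z.
\end{equation}

{\it Solving the system.} The columns $\tilde n(\cdot-d)$ are linearly independent. Indeed, the Fourier transform of a relation $\sum_d a_d\,\tilde n(\cdot-d)=0$ is $\E[e^{it\tilde N}]\sum_d a_de^{itd}=0$. The first factor is nonzero near $t=0$, so the trigonometric polynomial vanishes on an interval and all $a_d$ are zero. Hence finitely many of the equations \eqref{system} form an invertible system for the pieces. Each $q_d$ is therefore a finite linear combination of distinct shifts $n(\cdot-c)$.

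{\it Comparing widths.} Let $c'\leq c''$ be the smallest and largest shift with nonzero coefficient in this combination. Exactly one term contributes at $c'+\min\supp N$, and exactly one at $c''+\max\supp N$. Thus $\supp q_d$ has width at least $w$.

Now let $(x,y)$ have positive probability. By \eqref{system}, the set $f(x)+\supp N$ is the disjoint union of the sets $\supp q_d$ with $\tilde n(x-d)>0$, among which is $\supp q_{g(y)}$. The union has width $w$, so each of these sets contains its minimum. Hence there is only one of them:
$$
\supp q_{g(y)}=f(x)+\supp N.
$$
Different pieces have different supports, and different shifts of the finite set $\supp N$ are different sets. The claim follows.
\end{proof}

If both supports are finite, the Fourier transform is not needed. The shifts of $\tilde n$ are then independent because their supports have different minima.

\medskip
\noindent{\bf Proof of the theorem.} The condition $C_i=C_0+d_i$ and (b) together say exactly that
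\begin{equation}\label{shift}
\prob(X=x\mid X\in C_i)=\prob(X=x-d_i\mid X\in C_0)\qquad\text{for all }x\in\Z.
\end{equation}
\begin{itemize}
\item[$\Rightarrow$:] Since $X$ or $Y$ has finite support, $f$ takes finitely many values $c_0,\dots,c_l$ on $\supp X$. Let $C_0,\dots,C_l$ be its level sets there. By Proposition~\ref{key} there are distinct integers $e_i$ such that the events $\{X\in C_i\}$ and $\{g(Y)=e_i\}$ coincide almost surely. Thus $g=e_i$ on $c_i+\supp N$, which gives (c). Since $\tilde N\independent Y$, the law of $X$ given this event is that of $e_i+\tilde N$. Number the sets so that $e_0$ is smallest. Then \eqref{shift} holds with $d_i:=e_i-e_0\geq0$.

\item[$\Leftarrow$:] As in \citet{PJS09}, use (c) to define $g:=d_i$ on $c_i+\supp N$, and put $g:=0$ elsewhere. For $y\in c_i+\supp N$, conditions (a) and (c) give $\prob(X=x,Y=y)=p(x)\mathbf 1_{C_i}(x)\,n(y-c_i)$. So the law of $X$ given $Y=y$ is its law given $X\in C_i$. By \eqref{shift}, the law of $X-g(Y)$ given $Y=y$ is that of $X$ given $X\in C_0$, for every $y\in\supp Y$. Hence $X-g(Y)\independent Y$.\hfill$\square$
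\end{itemize}

\subsubsection*{B~~Proof of Theorem \ref{cyclic}}
\begin{proof}
(i) This is the count of \citet{PJS09}: the joint support has $\#\supp X\cdot\#\supp N=\#\supp Y\cdot\#\supp\tilde N$ points.

(ii) Multiply the identities $p(x)\,n(y-f(x))=q(y)\,\tilde n(x-g(y))$ over all $x$. Since $x-g(y)$ runs through $\Z/m\Z$, we obtain
$$
\gamma(y)^m\prod_x p(x)=q(y)^m\prod_k\tilde n(k).
$$
The left side is positive, so $q/\gamma$ is constant. Inserting $q(y)=\sum_xp(x)\,n(y-f(x))$ gives $\sum_xa_y(x)p(x)=0$ for all $y$, where
$$
a_y(x):=\frac{n(y-f(x))}{\gamma(y)}-\frac{n(-f(x))}{\gamma(0)}.
$$
If some $a_y$ is nonzero, we are done. Otherwise the probability vectors $n(\cdot-f(x))$ are all proportional to $\gamma$ and hence equal. As $f$ is not constant, $n$ is invariant under a nonzero shift.
\end{proof}

\subsubsection*{C~~Proof of Theorem \ref{real}}
\begin{proof}
If $X$ takes finitely many values, so does $f(X)$. If $Y$ does, so do $f(X)$ and $N$, because by independence the sum of their topological supports lies in that of $Y$. Put $C_i:=f^{-1}(c_i)$.
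\begin{itemize}
\item[$\Rightarrow$:] We again show that $f(X)$ and $g(Y)$ determine each other, and may assume by symmetry that $Y$ takes finitely many values. Define the pieces $q_d$ as before. In place of \eqref{system} we have, for every Borel set $A$,
$$
\sum_d\prob(d+\tilde N\in A)\,q_d=\prob(X\in A,Y=\cdot\,)=\sum_i\prob(X\in A\cap C_i)\,n(\cdot-c_i).
$$
Exponentials with distinct real frequencies are linearly independent on any interval, so the laws of $d+\tilde N$ are linearly independent. As in Proposition~\ref{key}, each $\supp q_d$ is therefore at least as wide as $\supp N$. Taking $A=C_i$ and comparing widths gives $c_i+\supp N=\supp q_{e_i}$ for some $e_i$. The $e_i$ are distinct, so the events $\{f(X)=c_i\}$ and $\{g(Y)=e_i\}$ coincide.

This correspondence holds whichever variable takes finitely many values. Given the $i$th event, $X$ has the law of $e_i+\tilde N$ and $Y$ has the law of $c_i+N$. The former laws are shifts of one another, and the latter are carried by the disjoint sets $g^{-1}(e_i)$.

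\item[$\Leftarrow$:] Choose $d_i$ such that the law $\mu$ of $X-d_i$ given $X\in C_i$ does not depend on $i$. Choose disjoint Borel sets $B_i$ with $\prob(c_i+N\in B_i)=1$, and put $g:=\sum_id_i\mathbf 1_{B_i}$. For all Borel sets $A$ and $B$,
$$
\prob\big(X-g(Y)\in A,\;Y\in B\big)=\sum_i\prob(X\in C_i)\,\mu(A)\,\prob(c_i+N\in B)=\mu(A)\,\prob(Y\in B).
$$
Hence $X-g(Y)\independent Y$.
\end{itemize}
\end{proof}

\end{document}
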